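# A SHORT PROOF OF STABILITY FOR STOCHASTIC DOMINANCE CONSTRAINED OPTIMIZATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Dentcheva and Römisch on the stability of optimal values and solution sets of convex problems with a stochastic dominance constraint of integer order $k\ge2$. The assumptions are theirs: the decision set and the threshold interval are compact, the outcome is concave in the decision and Lipschitz continuous in the random parameter, moments of order $k-1$ are finite, and a Slater point exists. Once the constraint is written in terms of shortfall norms, the proof consists of the triangle inequality, the factorization of $a^{k-1}-b^{k-1}$, and two convex combinations. The constants are explicit. The same argument covers Wasserstein perturbations of the benchmark and, if the Slater point also has a larger mean outcome than the benchmark, thresholds in a right half-line.

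**Key words.** higher order stochastic dominance, quantitative stability, shortfall norm, Slater condition, Wasserstein distance

**AMS subject classifications.** Primary, 90C31; Secondary, 90C15, 90C25

## 1. Introduction

We consider the dominance constrained model

$$\min\left\{f(x):\ x\in D,\ F^{(k)}_{G(x,\xi)}(\eta)\le F^{(k)}_Y(\eta)\ \ \forall\eta\in I\right\}.\tag{1.1}$$

Here $k\ge2$ is an integer, $F_X^{(k)}$ is the $k$th order distribution function of $X$ (see section 2), and $I$ is a compact interval. The set $D\subset\mathbb R^m$ is nonempty, convex, and compact, and $f:\mathbb R^m\to\mathbb R$ is convex. The function $G:\mathbb R^m\times\mathbb R^s\to\mathbb R$ is continuous and concave in its first argument. On a closed set $\Xi\subset\mathbb R^s$, each $G(x,\cdot)$ grows at most linearly, and for some $L_G>0$

$$|G(x,z)-G(x,\tilde z)|\le L_G\|z-\tilde z\|\qquad(x\in D,\ z,\tilde z\in\Xi).\tag{1.2}$$

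The random vector $\xi$ takes values in $\Xi$, the benchmark $Y$ is a real random variable, and both have finite moments of order $k-1$. The same is required of every perturbed pair $(\tilde\xi,\tilde Y)$.

Models of this type were introduced by Dentcheva and Ruszczyński [4]. Their stability is studied in [2] for first order constraints, in [8] for second order constraints, and in [1] for constraints induced by recourse. The main stability result of Dentcheva and Römisch [3, Theorem 3.3] concerns (1.1) for every $k\ge2$. Under a Slater condition, it gives a Lipschitz estimate for the optimal value and a growth function estimate for the solution set when $(\xi,Y)$ is slightly perturbed.

The proof in [3] has three parts. First, the Robinson–Ursescu theorem supplies an error bound. Second, the change of $F^{(k)}_{G(x,\xi)}$ is estimated by the mean value theorem, the growth of $G$, Hölder's inequality, and a bound on the moments of $\tilde\xi$. Third, the resulting bound on the Hausdorff distance of the feasible sets is transferred to values and solutions through the Lipschitz continuity of $f$.

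For $k=2$, lighter error bounds have been used. Liu and Xu [8] rely on a result of Gugat [5]. Mei, Liu, and Chen [9, Theorem 1] apply the elementary error bound of Robinson [12] to the discretization of a distributionally robust model with linear outcomes. Theirs is the simplest related argument that we know. Carried over to (1.1), it would replace the first part of the proof in [3] and leave the other two in place.

In the present paper, we prove the full theorem without those two parts as well. We take the $(k-1)$th root of the constraint before perturbing it. The feasible set is unchanged, but the constraint becomes nonexpansive in the outcome, so the moment calculation disappears. The root is not Lipschitz continuous at zero, which could spoil the estimate for the benchmark, but the Slater condition keeps the benchmark term away from zero. We then apply the convexity of $f$ at two explicit points, and one chain of inequalities yields both assertions. No error bound theorem, Hausdorff distance, or Lipschitz modulus of $f$ is needed.

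The ingredients are known, and our contribution is the way they are combined. The norm form of stochastic dominance appears in [10, 11, 7] and is implicit in [3, (2.4)]. It is used to prove convexity of the feasible set in [7, Proposition 4.1]. Restoring feasibility by moving toward a Slater point is the classical idea behind [12]. The use of a growth function goes back to [6] and [13, section 7.J]. The proofs below invoke no result from these works. The sensitivity and limit theorems in sections 4 and 5 of [3] are separate results and are not treated here.

Throughout, $p=k-1$, $u_+=\max\{0,u\}$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ is the norm of $\mathcal L_p$. We write $d(x,A)$ for the distance from $x$ to a set $A$ and put $\inf\emptyset=+\infty$.

Section 2 introduces the shortfall norms and the metrics. Section 3 contains the theorem and its complete proof. Section 4 records two extensions that follow from the same argument.

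## 2. Shortfall norms and related metrics

For a real random variable $X\in\mathcal L_p$ and $\eta\in\mathbb R$, let

$$N_\eta(X)=\|(\eta-X)_+\|_p,\qquad F_X^{(k)}(\eta)=\frac{1}{p!}\,N_\eta(X)^p.\tag{2.1}$$

The function $F^{(k)}_X$ is the $p$-fold integral of the distribution function of $X$. We call $N_\eta(X)$ the *shortfall norm*. It depends only on the distribution of $X$, and $F_X^{(k)}(\eta)\le F_Y^{(k)}(\eta)$ is equivalent to $N_\eta(X)\le N_\eta(Y)$.

The function $u\mapsto(\eta-u)_+$ is nonnegative, convex, nonincreasing, and Lipschitz continuous with modulus 1. The norm $\|\cdot\|_p$ is monotone on nonnegative random variables. Hence, by the triangle inequality, $N_\eta$ is convex and nonincreasing on $\mathcal L_p$, and

$$|N_\eta(X)-N_\eta(\tilde X)|\le\|X-\tilde X\|_p.\tag{2.2}$$

In particular, $N_\eta(X)=N_0(X-\eta)$ is continuous in $\eta$.

The Wasserstein distance of order $p$ and the stop-loss metric of order $k$ are

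$$\ell_p(\xi,\tilde\xi)=\inf\|\zeta-\tilde\zeta\|_p,\qquad \mathbb D_{k,\infty}(Y,\tilde Y)=\sup_{\eta\in\mathbb R}\left|F^{(k)}_Y(\eta)-F^{(k)}_{\tilde Y}(\eta)\right|.$$

The infimum runs over all couplings, that is, over all pairs $(\zeta,\tilde\zeta)$ whose components have the distributions of $\xi$ and $\tilde\xi$. As in [3], the size of a perturbation is measured by

$$d_k=d_k((\xi,Y),(\tilde\xi,\tilde Y))=\ell_p(\xi,\tilde\xi)+\mathbb D_{k,\infty}(Y,\tilde Y).$$

## 3. Stability of optimal values and solutions

Let $\mathcal X$, $v$, and $S$ denote the feasible set, the optimal value, and the solution set of (1.1). By (2.1),

$$\mathcal X=\{x\in D:c(x)\le0\},\qquad c(x):=\sup_{\eta\in I}\big[N_\eta(G(x,\xi))-N_\eta(Y)\big].$$

A tilde marks the corresponding objects for $(\tilde\xi,\tilde Y)$.

The functions $c$ and $\tilde c$ are finite on $\mathbb R^m$ by (2.2). They are convex because $N_\eta$ is convex and nonincreasing and $G$ is concave in $x$. Like $f$, they are therefore continuous. Since $D$ is compact, each of the two problems has a solution whenever it is feasible.

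The *$k$th order uniform dominance condition* [4, 3] asks for a point $\bar x\in D$ with

$$\min_{\eta\in I}\left(F^{(k)}_Y(\eta)-F^{(k)}_{G(\bar x,\xi)}(\eta)\right)>0.\tag{3.1}$$

Under (3.1), the continuous function $\eta\mapsto N_\eta(Y)-N_\eta(G(\bar x,\xi))$ is positive on the compact interval $I$. As shortfall norms are nonnegative, we obtain

$$\gamma:=-c(\bar x)>0\qquad\text{and}\qquad N_\eta(Y)\ge\gamma\quad(\eta\in I).\tag{3.2}$$

We set

$$\delta=\min\left\{\frac{\gamma}{L_G},\frac{\gamma^p}{p!}\right\},\qquad M=f(\bar x)-v\ge0,\qquad R=\operatorname{diam}D.$$

**Proposition 3.1.** *Under the assumptions of section 1 and condition (3.1), every pair $(\tilde\xi,\tilde Y)$ satisfies*

$$|c(x)-\tilde c(x)|\le\frac\gamma\delta\,d_k\qquad(x\in D).$$

*Proof.* Fix $x\in D$ and $\eta\in I$. Applying (2.2) and (1.2) to an arbitrary coupling of $\xi$ and $\tilde\xi$ and taking the infimum, we get

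$$|N_\eta(G(x,\xi))-N_\eta(G(x,\tilde\xi))|\le L_G\,\ell_p(\xi,\tilde\xi)\le\frac\gamma\delta\,\ell_p(\xi,\tilde\xi).$$

For $a=N_\eta(Y)\ge\gamma$ and $b=N_\eta(\tilde Y)\ge0$, we have

$$\gamma^{p-1}|a-b|\le|a-b|\sum_{j=0}^{p-1}a^{p-1-j}b^j=|a^p-b^p|\le p!\,\mathbb D_{k,\infty}(Y,\tilde Y).$$

Thus $|a-b|\le(\gamma/\delta)\,\mathbb D_{k,\infty}(Y,\tilde Y)$. Adding the two estimates and taking the supremum over $\eta\in I$ proves the claim. ∎

The estimate for the solution sets is expressed through the growth function of the unperturbed problem,

$$\psi(\tau)=\inf\{f(x)-v:\ x\in\mathcal X,\ d(x,S)\ge\tau\}\qquad(\tau\ge0),$$

and the associated functions

$$\psi^{-1}(\theta)=\sup\{\tau\ge0:\psi(\tau)\le\theta\},\qquad\Psi(\theta)=\theta+\psi^{-1}(2\theta)\qquad(\theta\ge0).$$

By its definition, $\psi^{-1}$ is nondecreasing. The following statement is [3, Theorem 3.3] with the constants made explicit.

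**Theorem 3.2.** *Let the assumptions of section 1 and condition (3.1) hold, and let $L>0$ satisfy $L\delta\ge\max\{M,R\}$. Then, for every pair $(\tilde\xi,\tilde Y)$ with $d_k<\delta$, the set $\tilde S$ is nonempty and*

$$|v-\tilde v|\le L\,d_k,\qquad\sup_{\tilde x\in\tilde S}d(\tilde x,S)\le\Psi(L\,d_k).\tag{3.3}$$

*Proof.* Put $t=d_k/\delta$. By Proposition 3.1,

$$0\le t\le1\qquad\text{and}\qquad|c-\tilde c|\le t\gamma\ \text{ on }D.\tag{3.4}$$

Take $x\in S$. The point $x'=(1-t)x+t\bar x\in D$ satisfies

$$\tilde c(x')\le c(x')+t\gamma\le(1-t)c(x)-t\gamma+t\gamma\le0.$$

Hence $x'\in\tilde{\mathcal X}$, the set $\tilde S$ is nonempty, and $\tilde v\le f(x')\le v+tM$.

Now take any $\tilde x\in\tilde S$. The point $y=(\tilde x+t\bar x)/(1+t)\in D$ satisfies

$$(1+t)\,c(y)\le c(\tilde x)-t\gamma\le\tilde c(\tilde x)\le0.$$

Hence $y\in\mathcal X$, and the convexity of $f$ gives

$$0\le f(y)-v\le(1+t)\big(f(y)-v\big)\le\tilde v-v+tM\le2tM.$$

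This chain shows both that $|\tilde v-v|\le tM$ and that $\psi(d(y,S))\le f(y)-v\le2tM$. The latter implies $d(y,S)\le\psi^{-1}(2tM)$. Since $\|\tilde x-y\|=t\|y-\bar x\|\le tR$, we conclude that

$$|v-\tilde v|\le tM,\qquad d(\tilde x,S)\le tR+\psi^{-1}(2tM)\quad(\tilde x\in\tilde S).\tag{3.5}$$

Both $tM$ and $tR$ are at most $tL\delta=L\,d_k$, and (3.3) follows. ∎

The feasibility of $x'$ and $y$ required only $x\in\mathcal X$ and $\tilde x\in\tilde{\mathcal X}$. As $\|x-x'\|$ and $\|\tilde x-y\|$ are at most $tR$, the Hausdorff distance between $\mathcal X$ and $\tilde{\mathcal X}$ is at most $(R/\delta)\,d_k$ whenever $d_k<\delta$. Thus [3, Proposition 3.2] is a by-product of the proof.

## 4. Wasserstein perturbations and unbounded threshold sets

The estimate (2.2) is uniform over all $\eta\in\mathbb R$, and it applies to the benchmark as well as to the outcome. This leads to two extensions.

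**Corollary 4.1.** *Let the assumptions of section 1 hold, except that $I$ may be any nonempty subset of $\mathbb R$. Let $\bar x\in D$ and $\gamma=-c(\bar x)$.*

(a) *If $\gamma>0$, then the conclusions of Theorem 3.2 hold with the same formulas for the constants.*

(b) *If $\gamma>0$ and*

$$t:=\frac{L_G\,\ell_p(\xi,\tilde\xi)+\ell_p(Y,\tilde Y)}{\gamma}\le1,$$

*then $\tilde S$ is nonempty and (3.5) holds with this $t$.*

(c) *For $I=[\eta_0,\infty)$, we have $\gamma>0$ if and only if $F^{(k)}_{G(\bar x,\xi)}<F^{(k)}_Y$ on $I$ and $\mathbb E\,G(\bar x,\xi)>\mathbb E\,Y$.*

*Proof.* In section 3, the assumptions on $I$ and condition (3.1) served only to show that $\gamma>0$. This proves (a).

For (b), we replace the second estimate in the proof of Proposition 3.1 by $|N_\eta(Y)-N_\eta(\tilde Y)|\le\ell_p(Y,\tilde Y)$, which follows from (2.2). This gives (3.4), the only property of the perturbation used to derive (3.5).

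For (c), we use the limit

$$\lim_{\eta\to\infty}\big(N_\eta(X)-\eta\big)=-\mathbb E\,X\qquad(X\in\mathcal L_p),\tag{4.1}$$

which is verified in the appendix. It shows that the continuous function $\eta\mapsto N_\eta(Y)-N_\eta(G(\bar x,\xi))$ tends to $\mathbb E\,G(\bar x,\xi)-\mathbb E\,Y$. Its infimum $\gamma$ over $[\eta_0,\infty)$ is positive exactly when this limit and all its values on $[\eta_0,\infty)$ are positive. ∎

For $k\ge3$, relations (2.1) and (4.1) give $\mathbb D_{k,\infty}(Y,\tilde Y)=\infty$ whenever $\mathbb E\,Y\ne\mathbb E\,\tilde Y$. Part (b) therefore covers perturbations, such as small shifts of the benchmark, that are infinitely large in the distance $d_k$.

The value estimate in (b) is sharp for every $k\ge2$. To see this, take

$$D=[-1,1],\quad\Xi=\mathbb R,\quad I=[1,2],\quad f(x)=x,\quad G(x,z)=x+z,\quad\xi=Y=0,\quad\bar x=1.$$

Then $c(x)=-x$ on $D$, $v=0$, and $\gamma=L_G=M=1$. Let $\tilde\xi=-\alpha$ and $\tilde Y=\beta$ be constant, with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. We find $\tilde c(x)=\alpha+\beta-x$ on $D$, so that $\tilde v-v=\alpha+\beta=tM$. For $\beta=0$ and $\alpha>1$, the perturbed problem is infeasible, so the restriction $t\le1$ cannot be relaxed.

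The same computation is valid for $I=[1,\infty)$. In that case, for $k\ge3$ and $\alpha>0$, the difference

$$F^{(k)}_{G(x,\tilde\xi)}(\eta)-F^{(k)}_{G(x,\xi)}(\eta)=\frac{(\eta-x+\alpha)^p-(\eta-x)^p}{p!}$$

is unbounded on $I$. The uniform estimate of this difference, on which the proof in [3] rests, is then unavailable, while Proposition 3.1 still applies.

## Appendix

*Proof of* (4.1). Let $h(\varepsilon)=\mathbb E\,(1-\varepsilon X)_+^p$, so that $h(0)=1$. For $0<\varepsilon\le1$,

$$\frac{\left|(1-\varepsilon X)_+^p-1\right|}{\varepsilon}\le p\,|X|\,(1+|X|)^{p-1},$$

and the right-hand side is integrable. By dominated convergence, the right derivative of $h$ at $0$ equals $-p\,\mathbb E\,X$. With $\varepsilon=1/\eta$, the chain rule gives

$$N_\eta(X)-\eta=\frac{h(\varepsilon)^{1/p}-1}{\varepsilon}\longrightarrow-\mathbb E\,X\qquad(\eta\to\infty).\qquad∎$$
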